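# Universality and Worst-Case Hardness of Two-Sided Projections for Causal Structure with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence between linear combinations of observed variables is a central tool for causal discovery with latent variables. Xia et al. (2026) proposed projecting both sides of an independence statement, and introduced conditional independent component analysis (CICA) to find such projections. We study the limits of this proposal in linear non-Gaussian acyclic models with generic parameters. With auxiliary observed variables and unboundedly many latent variables, the supports of two-sided projections can realize any family of sets, in a graph that has no covariance rank constraint and no one-sided constraint. As a consequence, deciding whether two graphs entail the same two-sided constraints is $\Pi_2^p$-complete, even if they differ in one edge. For two sets of $k$ variables, the population covariance yields an independent pair whenever independent projections of dimension above $k/2$ exist. Detection is NP-hard at dimension $k^{1-\varepsilon}$ and, under the Small Set Expansion Hypothesis, at dimension $(1/2-\varepsilon)k$, already with one latent variable. Finally, with many latent variables, the minimal order of linear CICA is NP-hard to compute and can be half the latent dimension.

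## 1 Introduction

Many causal questions in science involve quantities that cannot be measured. A common strategy is to look for constraints that these latent variables impose on the observed distribution. Rank constraints on covariance matrices locate latent variables in linear models (Silva et al., 2006; Sullivant et al., 2010). For non-Gaussian noise, the GIN and TIN conditions (Xie et al., 2020; Dai et al., 2022) add one-sided constraints of the form $\omega^\top\mathbf Y\perp\!\!\!\perp\mathbf Z$. Whether a graph entails a given constraint of either kind can be decided by maximum flow.

Xia et al. (2026) exhibited two graphs on three observed variables that these tools cannot separate, but that a two-sided constraint $\omega_1^\top\mathbf Y\perp\!\!\!\perp\omega_2^\top\mathbf Z$ does separate. They asked for a unified procedure that searches for such constraints, with the aim of gaining identifiability at a lower cost than overcomplete ICA. Their CICA method produces some of these constraints, and their theory is developed mainly for one-factor structures. A natural question remains: how much can two-sided projections express, and how much of that can be extracted efficiently?

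We show that their expressive power is very large, and that it makes the basic questions about them intractable in the worst case. For a specially chosen numerical mixing matrix, hardness of finding one independent pair already follows from Bernáth & Király (2015). Our results hold for generic weights and tolerate large gaps in dimension. They also place the comparison of two graphs a level above NP. In contrast, Markov equivalence with latent variables is decidable in polynomial time (Ali et al., 2009).

**Contributions:**

1. We realize any family of sets as the supports of two-sided projections, up to fixed auxiliary variables. We deduce that two-sided equivalence is $\Pi_2^p$-complete when the number of latent variables is unbounded.
2. We identify half the dimension as the point where covariance stops detecting two-sided projections. Under the Small Set Expansion Hypothesis (SSEH), detection at any smaller constant fraction is NP-hard.
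3. We show that the minimal order of linear CICA is NP-hard to compute in multi-factor models, and that its minimal-order solutions can exclude the true structure.

## 2 Background

### 2.1 Problem Setup

Let $G$ be a DAG on $\mathbf V=\mathbf X\cup\mathbf L$, with $m$ observed variables $\mathbf X$, latent variables $\mathbf L$, and $N=|\mathbf V|$. No observed variable is a parent of a latent one. The model is
$$\mathbf V=\mathbf B\mathbf V+\mathbf E=\mathbf A\mathbf E,\qquad \mathbf A=(\mathbf I-\mathbf B)^{-1},$$
where $\mathbf B$ holds the edge weights. The noises are mutually independent and non-Gaussian, with finite positive variances. *Generic* means outside a Lebesgue-null set of weights and variances.

**Notations.** We write $a_s=\mathbf A_{\mathbf X,s}$ for the mixing column of $s\in\mathbf V$, and call $\omega^\top a_s$ the *coefficient* of $s$ in $\omega^\top\mathbf X$. Vectors in $\mathbb R^{\mathbf Y}$, for $\mathbf Y\subseteq\mathbf X$, are extended by zeros. The cross-covariance matrix is $\Sigma_{\mathbf Y,\mathbf Z}$.

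Xia et al. (2026) use two structural conditions. Every causal graph constructed below satisfies both.

**Condition 1.** Every latent variable has three or more neighbors, of which two or more are children.

**Condition 2.** Every observed variable shares a latent parent with another observed variable that is not its child.

### 2.2 Preliminaries

**Definition 1 (Constraints).** Non-zero vectors $\omega_1,\omega_2$ form an *independent pair* if $\omega_1^\top\mathbf X\perp\!\!\!\perp\omega_2^\top\mathbf X$. Non-empty sets $\mathbf Y,\mathbf Z\subseteq\mathbf X$, which may overlap, satisfy

- a *two-sided constraint* if $\mathbb R^{\mathbf Y}\times\mathbb R^{\mathbf Z}$ contains an independent pair;
- a *one-sided constraint* if $\omega^\top\mathbf Y\perp\!\!\!\perp\mathbf Z$ for some $\omega\ne0$;
- a *rank constraint* if $\Sigma_{\mathbf Y,\mathbf Z}$ is square and singular.

**Definition 2 (Two-sided dimension).** Subspaces $\Omega_1\subseteq\mathbb R^{\mathbf Y}$ and $\Omega_2\subseteq\mathbb R^{\mathbf Z}$ give *independent projections* if the projections of $\mathbf Y$ on $\Omega_1$ and of $\mathbf Z$ on $\Omega_2$ are independent. Let $\delta(\mathbf Y,\mathbf Z)$ be the largest value of $\min(\dim\Omega_1,\dim\Omega_2)$ over such subspaces.

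We use three known facts.

**Fact 1 (Darmois–Skitovich; see Kagan et al., 1973).** $\omega_1^\top\mathbf X\perp\!\!\!\perp\omega_2^\top\mathbf X$ if and only if $(\omega_1^\top a_s)(\omega_2^\top a_s)=0$ for all $s$. Hence $\Omega_1,\Omega_2$ give independent projections if and only if, for some $\mathbf S\subseteq\mathbf V$, they annihilate the columns of $\mathbf A_{\mathbf Y,\mathbf S}$ and $\mathbf A_{\mathbf Z,\mathbf V\setminus\mathbf S}$ respectively.

**Fact 2 (Path ranks; see Sullivant et al., 2010).** The generic rank of $\mathbf A_{\mathbf Y,\mathbf S}$ is the maximum number of vertex-disjoint directed paths from $\mathbf S$ to $\mathbf Y$. This rank, and the generic rank of $\Sigma_{\mathbf Y,\mathbf Z}$, can be computed by maximum flow.

**Fact 3 (Spans of rank-one matrices; Lovász, 1989).** For fixed weights and generic variances,
$$\operatorname{rank}\Sigma_{\mathbf Y,\mathbf Z}=\min_{\mathbf S\subseteq\mathbf V}\big(\operatorname{rank}\mathbf A_{\mathbf Y,\mathbf S}+\operatorname{rank}\mathbf A_{\mathbf Z,\mathbf V\setminus\mathbf S}\big).$$

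By Facts 1 and 2, the generic value of $\delta(\mathbf Y,\mathbf Z)$ depends only on $G$. Moreover, a set $\mathbf S$ certifies a two-sided constraint, and the certificate can be checked in polynomial time.

**Definition 3 (Two-sided equivalence).** Two graphs with the same observed variables are *two-sided equivalent* if, for generic parameters, the same pairs $(\mathbf Y,\mathbf Z)$ satisfy a two-sided constraint in both.

## 3 Main Results

We first determine when two-sided projections can escape the older tools (§3.1). We then prove universality (§3.2) and derive the complexity of equivalence (§3.3). Next we study the detection of a single constraint (§3.4). Finally, we turn to CICA (§3.5). All proofs are in Appendix A.

### 3.1 Motivation: Beyond Rank Constraints

Very large independent projections are already visible in the covariance.

**Lemma 1.** *Let $|\mathbf Y|=|\mathbf Z|=k$. For any weights and generic variances, the left and right kernels of $\Sigma_{\mathbf Y,\mathbf Z}$ give independent projections. They have dimension at least $2\delta(\mathbf Y,\mathbf Z)-k$.*

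Thus, if $\delta>k/2$, linear algebra on the population covariance finds an independent pair. The next example shows that $k/2$ cannot be lowered. It enlarges the one-dimensional separation of Xia et al. (2026) as far as Lemma 1 permits.

**Proposition 1.** *For every even $k\ge4$ there are two graphs on $\mathbf X=\mathbf Y\sqcup\mathbf Z$, with $|\mathbf Y|=|\mathbf Z|=k$, that generically have no rank constraint and no one-sided constraint. The first has no independent pair, and the second has $\delta(\mathbf Y,\mathbf Z)=k/2$.*

### 3.2 Universality of Two-Sided Projections

Rank and one-sided constraints come from minimum cuts, so they obey submodular inequalities. The supports of independent pairs can instead follow any prescribed pattern.

For a CNF formula $\varphi(x,w)$ with $x\in\{0,1\}^n$, $n\ge1$, and auxiliary Boolean variables $w$, let
$$\mathcal F_\varphi=\{\operatorname{supp}x:\ \varphi(x,w)=1\text{ for some }w\}.$$
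Every family of subsets of $[n]$ has this form. Write $\mathbf X_I=\{X_i:i\in I\}$.

**Theorem 1 (Universality).** *From $\varphi$ one can construct in polynomial time a graph $G_\varphi$ with observed variables $\{X_1,\dots,X_n\}\sqcup\mathbf Y_0\sqcup\mathbf Z_0$, where $|\mathbf Y_0|,|\mathbf Z_0|\ge3$, such that for generic parameters:*

*(i) up to order, the supports of the independent pairs are exactly $(\mathbf Y_0\cup\mathbf X_I,\ \mathbf Z_0)$ for $I\in\mathcal F_\varphi$;*

*(ii) there is no rank constraint and no one-sided constraint.*

**Example 1.** There is a graph of size polynomial in $n$ in which $(\mathbf Y_0\cup\mathbf X_I,\mathbf Z_0)$ is the support of an independent pair exactly when $|I|$ is even. Rank, GIN and TIN tests detect no constraint in this graph.

### 3.3 Complexity of Two-Sided Equivalence

Xia et al. (2026) separate their two graphs by finding a pair $(\mathbf Y,\mathbf Z)$ that satisfies a two-sided constraint in only one of them. We determine the exact complexity of this comparison.

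**Theorem 2.** *Deciding whether two graphs are two-sided equivalent is $\Pi_2^p$-complete. It remains so when one graph is obtained from the other by adding one edge, and neither generically has a rank constraint or a one-sided constraint. Hardness also holds if one compares the exact supports of the independent pairs.*

**Remark 1.** Unless NP = coNP, neither equivalence nor inequivalence has polynomial-size certificates that can be checked in polynomial time. This rules out a characterization by polynomially many efficiently checkable graph moves, such as the covered edge reversals that describe Markov equivalence (Chickering, 1995).

### 3.4 Detection with a Single Latent Variable

Theorems 1 and 2 use many latent variables. We now consider *single-confounder graphs*, which have one latent variable that is a parent of every observed variable. The motivating examples of Xia et al. (2026) are of this type.

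By Lemma 1 and Fact 2, one can distinguish $\delta>k/2$ from $\delta=0$ in polynomial time, given the graph. Under SSEH the constant $1/2$ is optimal unless P = NP.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. The input is a single-confounder graph and disjoint sets $\mathbf Y,\mathbf Z$ of size $k$. Let $\delta$ be their generic two-sided dimension.*

*(i) It is NP-hard to distinguish $\delta\ge k^{1-\varepsilon}$ from $\delta=0$.*

*(ii) Under SSEH, it is NP-hard to distinguish $\delta\ge(1/2-\varepsilon)k$ from $\delta=0$.*

*(iii) In the positive instances of both reductions, the lower bound on $\delta$ holds for all weights. In the negative instances, draw the weights independently and uniformly from $[-2,-\frac12]\cup[\frac12,2]$, and let all noises have variance $1$ and fourth cumulant $\lambda$. With probability at least $0.99$, all unit-variance combinations $\xi=\omega_1^\top\mathbf Y$ and $\zeta=\omega_2^\top\mathbf Z$ satisfy*
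$$|\operatorname{cum}(\xi,\xi,\zeta,\zeta)|\ge c\,|\lambda|\,N^{-18},$$
*where $c>0$ is an absolute constant. This remains true after rounding the weights to $O(\log N)$ bits.*

The weight distribution in (iii) is the one in the experiments of Xia et al. (2026). The bound shows that the hardness does not rely on exponentially weak dependence.

**Remark 2.** With rounded weights and uniform $\pm1$ noises, for which $\lambda=-2$, the reduction can generate samples itself. Hence, unless NP $\subseteq$ BPP, no randomized polynomial-time test distinguishes $\delta\ge k^{1-\varepsilon}$ from the dependence in (iii). This holds even if the test receives the graph and the weights along with the samples.

### 3.5 Connection with CICA

CICA avoids a direct search over $(\omega_1,\omega_2)$, so one may hope that it avoids the hardness too. We use its linear form, as in Assumption 1 of Xia et al. (2026).

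**Definition 4 (Linear CICA).** An invertible matrix $\mathbf W$ is a *solution with $p$ factors* if $\mathbf W\mathbf X$ has the law of $\mathbf M\tilde{\mathbf L}+\tilde{\mathbf E}$. Here $\mathbf M\in\mathbb R^{m\times p}$, the random vector $\tilde{\mathbf L}$ is arbitrary, and $\tilde{\mathbf E}$ is independent of $\tilde{\mathbf L}$ and has independent non-constant coordinates. The least possible $p$ is the *order* $p_{\min}$.

**Theorem 4.** *Suppose the columns $a_s$ are non-zero and pairwise non-parallel. Let $r=\operatorname{rank}\mathbf A_{\mathbf X,\mathbf L}$ be the latent dimension.*

*(i) We have $r/2\le p_{\min}\le r$.*

*(ii) For every $p\ge3$ there is a graph for which, generically, $r=|\mathbf L|=2p$ and $p_{\min}=p$. In this graph $\mathbf I-\mathbf B_{\mathbf X,\mathbf X}$ is not a solution with fewer than $2p$ factors.*

*(iii) Given a graph and an integer $p$, deciding whether generically $p_{\min}\le p$ is NP-complete. This holds even if every edge goes from a latent variable to an observed one.*

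**Remark 3.** Xia et al. (2026, Lemmas 6 and 8) recover $\mathbf I-\mathbf B_{\mathbf X,\mathbf X}$ as a sparsest solution of minimal order. Part (ii) shows that Conditions 1 and 2 do not suffice to extend this principle to multi-factor graphs.

## 4 Conclusion

Two-sided projections can encode arbitrary set families while rank and one-sided tests detect nothing, and the resulting equivalence problem is $\Pi_2^p$-complete. Covariance detects them above half the dimension, and under SSEH detection at any smaller constant fraction is NP-hard. These are worst-case results. Theorem 3 concerns a prescribed pair $(\mathbf Y,\mathbf Z)$ and does not imply that single-confounder graphs are hard to learn. We leave open whether SSEH can be removed, and the complexity of equivalence for a bounded number of latent variables.

## A Definitions and Proofs

### A.1 Definitions

We reduce from Clique and from the following problems.

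- **Quantified satisfiability.** Deciding whether $\forall u\,\exists v\ \psi(u,v)$ holds for a CNF formula $\psi$ is $\Pi_2^p$-complete (Wrathall, 1976).
- **Balanced biclique.** Given $h$ and a bipartite graph with $n$ vertices on each side, deciding whether it contains $K_{h,h}$ is NP-complete (Johnson, 1987).
- **Gap biclique.** Under SSEH, for every $\eta>0$ it is NP-hard to distinguish such graphs containing $K_{(1/2-\eta)n,(1/2-\eta)n}$ from those containing no $K_{\eta n,\eta n}$ (Manurangsi, 2017, Lemma 9).

SSEH (Raghavendra & Steurer, 2010) asserts that for every $\eta>0$ there is $\theta>0$ for which the following problem on regular weighted graphs is NP-hard. One must decide whether some set containing a $\theta$ fraction of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

**Definition 5 (Guards).** To *guard* a set $\mathbf O$ of childless observed variables is to add $2|\mathbf O|$ latent roots, each with child set $\mathbf O$.

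### A.2 Proofs

#### A.2.1 Preliminaries

For generic weights, every square submatrix of the weight matrix of a complete bipartite set of edges is non-singular. Therefore:

$(\ast)$ A vector on the children with exactly $j\ge1$ non-zero entries is orthogonal to the weight vectors of at most $j-1$ of the parents.

**Lemma 2.** *If $\mathbf O$ is guarded, then generically no independent pair has both vectors non-zero on $\mathbf O$.*

*Proof.* By $(\ast)$, each vector would give coefficient zero to at most $|\mathbf O|-1$ guards. Some guard would then have two non-zero coefficients, contrary to Fact 1. □

**Lemma 3.** *For generic variances, if $|\mathbf Y|=|\mathbf Z|=j$ and $\Sigma_{\mathbf Y,\mathbf Z}$ is singular, then some non-zero subspaces $\Omega_1,\Omega_2$ give independent projections with $\dim\Omega_1+\dim\Omega_2>j$.*

*Proof.* Fact 3 gives a set $\mathbf S$ whose two ranks sum to less than $j$. Take the two annihilators and apply Fact 1. □

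#### A.2.2 Proof of Lemma 1

Let $y_s,z_s$ be the restrictions of $a_s$ to $\mathbf Y,\mathbf Z$, and let $\sigma_s=\operatorname{Var}E_s$. Then $\Sigma:=\Sigma_{\mathbf Y,\mathbf Z}=\sum_s\sigma_sy_sz_s^\top$. For generic $\sigma$, this matrix has maximum rank in the span of the matrices $y_sz_s^\top$.

Suppose that $y_s$ is not orthogonal to the left kernel and $z_s$ is not orthogonal to the right kernel. Then $y_s$ lies outside the column space and $z_s$ lies outside the row space. So $\Sigma+y_sz_s^\top$ has larger rank, a contradiction. By Fact 1, the kernels give independent projections.

If $\Omega_1,\Omega_2$ attain $\delta$, then $\Sigma$ maps $\Omega_2$ into $\Omega_1^\perp$. Its kernel therefore has dimension at least $\delta-(k-\delta)$. □

#### A.2.3 Proof of Proposition 1

For the first graph, guard $\mathbf X$. By Lemma 2 there is no independent pair, and so there is no one-sided constraint. By Lemma 3 there is no rank constraint.

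For the second graph, guard $\mathbf Y$ and $\mathbf Z$ separately. Add a set $\mathbf P$ of $k/2$ latent parents of all of $\mathbf Y$, and a set $\mathbf Q$ of $k/2$ latent parents of all of $\mathbf Z$. Add $2k$ latent roots with child set $\mathbf P\cup\mathbf Z$, and $2k$ more with child set $\mathbf Q\cup\mathbf Y$. Let $\Omega_1^*\subseteq\mathbb R^{\mathbf Y}$ and $\Omega_2^*\subseteq\mathbb R^{\mathbf Z}$ be the annihilators of the columns of $\mathbf P$ and of $\mathbf Q$. Both have dimension $k/2$, and they give independent projections by Fact 1.

Now take any independent pair. By Lemma 2 we may assume $\omega_1\in\mathbb R^{\mathbf Y}$ and $\omega_2\in\mathbb R^{\mathbf Z}$. At most $k-1$ roots of the first kind have coefficient zero in $\omega_2^\top\mathbf X$. So at least $k+1$ of them have coefficient zero in $\omega_1^\top\mathbf X$. Applying $(\ast)$ to their edges into $\mathbf P$ gives $\omega_1\in\Omega_1^*$. Likewise $\omega_2\in\Omega_2^*$. Hence $\delta=k/2$.

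The vectors of $\Omega_i^*$ supported in a given set of size $j$ form a space of dimension at most $\max\{0,\min(j,k)-k/2\}$. For $j=1$ this is zero, which excludes one-sided constraints. Two non-zero such spaces have total dimension at most $2\min(j,k)-k\le j$, so Lemma 3 excludes rank constraints. □

#### A.2.4 Proof of Theorem 1

**Step 1: from assignments to closed sets.** Let $\varphi$ have $\nu\ge n$ variables. We may assume that its clauses are non-empty.

Form the usual consistency graph $\Gamma$. It has a group of two vertices for each variable, labelled by its two literals. It has a group for each clause, with one vertex per literal of the clause. Two vertices are adjacent if they lie in different groups and their literals are not contradictory. Let $\kappa$ be the number of groups and $g$ the number of vertices. The $\kappa$-cliques correspond to satisfying assignments together with a choice of one true literal per clause.

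Give each vertex of $\Gamma$ a *bundle* of $g^2$ tokens, and give each edge one token. Define implications $t\Rightarrow t'$ between distinct tokens as follows:

- tokens in the same bundle imply one another;
- an edge token implies all tokens in the bundles of its two endpoints.

Every token implies at least one other token. Call a set of tokens *closed* if it contains everything that its members imply, and put
$$\ell=\kappa g^2+\binom\kappa2 .$$

A closed set consists of whole bundles and fewer than $g^2$ edge tokens. Since $\binom\kappa2<g^2$, a closed set of size $\ell$ has exactly $\kappa$ bundles and $\binom\kappa2$ edge tokens, all on edges between those $\kappa$ vertices. So the closed sets of size $\ell$ correspond exactly to the $\kappa$-cliques.

For $i\in[n]$, *mark* one token $t_i$ in the bundle of the vertex "$x_i=1$" of the group of $x_i$. Then
$$\mathcal F_\varphi=\big\{\{i:t_i\in T\}:\ T\text{ closed},\ |T|=\ell\big\}.\tag{1}$$
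Let $n_0$ be the number of unmarked tokens. Since $g-\kappa\ge\nu\ge n\ge1$ and $g\ge2$,
$$n_0-\ell\ \ge\ \nu(g^2-1)-\binom g2\ \ge\ 2 .$$

**Step 2: the causal graph.** Take
$$|\mathbf Y_0|=n_0-\ell+1,\qquad|\mathbf Z_0|=\ell+1 .$$
Both sizes are at least $3$. Call $\mathbf Y_0\cup\mathbf X_{[n]}$ the *left side* and $\mathbf Z_0$ the *right side*. All observed variables are childless. Guard each side, and add the following latent variables:

- for each unmarked token $t$, a parent $P_t$ of the whole left side;
- for each token $t$, a parent $Q_t$ of the whole right side;
- for each implication $t\Rightarrow t'$, two roots, called *links*, each with children $P_t,Q_t,Q_{t'}$.

For a marked token $t_i$, the symbol $P_{t_i}$ denotes the observed variable $X_i$. Every latent variable has at least three children, and the guards ensure Condition 2.

**Step 3: the independence condition.** By Lemma 2, every independent pair can be ordered so that $\omega_1$ is supported on the left side and $\omega_2$ on the right side. For any non-zero vectors of this form, put
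$$\alpha_t=\omega_1^\top a_{P_t},\quad\beta_t=\omega_2^\top a_{Q_t},\qquad T=\{t:\alpha_t\ne0\},\quad T'=\{t:\beta_t=0\}.$$

Only links have descendants on both sides. A link for $t\Rightarrow t'$ with weights $r_0,r_1,r_2$ has coefficients $r_0\alpha_t$ and $r_1\beta_t+r_2\beta_{t'}$. Generically $r_0\neq0$, and the two links have linearly independent vectors $(r_1,r_2)$. By Fact 1, the pair is independent if and only if
$$T'\text{ contains }T\text{ and every token implied by a member of }T.\tag{2}$$

**Step 4: every independent pair gives a closed set.** Assume (2). Let $\omega_1$ have $j$ non-zero entries in $\mathbf Y_0$, and let $I=\{i:\omega_1(X_i)\ne0\}$.

The marked tokens in $T$ are exactly the $t_i$ with $i\in I$. By $(\ast)$, at most $j+|I|-1$ unmarked tokens lie outside $T$. Again by $(\ast)$, $|T'|\le|\operatorname{supp}\omega_2|-1$. Therefore
$$\ell\ \le\ n_0-j+1\ \le\ |T|\ \le\ |T'|\ \le\ |\operatorname{supp}\omega_2|-1\ \le\ \ell .$$
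Equality holds throughout. So $j=|\mathbf Y_0|$, $\operatorname{supp}\omega_2=\mathbf Z_0$, and $T=T'$. By (2), $T$ is a closed set of size $\ell$. The supports are $(\mathbf Y_0\cup\mathbf X_I,\mathbf Z_0)$, and $I\in\mathcal F_\varphi$ by (1).

**Step 5: every closed set of size $\ell$ occurs.** Let $T_0$ be such a set, and let $I=\{i:t_i\in T_0\}$.

We seek $\omega_1$ supported in $\mathbf Y_0\cup\mathbf X_I$ with $\alpha_t=0$ for all unmarked $t\notin T_0$. This is a homogeneous system of $n_0-\ell+|I|$ equations in $n_0-\ell+|I|+1$ unknowns, so it has a non-zero solution. For marked $t\notin T_0$, the equality $\alpha_t=0$ holds automatically. Similarly, the $\ell$ equations $\beta_t=0$ for $t\in T_0$ have a non-zero solution $\omega_2\in\mathbb R^{\mathbf Z_0}$.

Now $T\subseteq T_0\subseteq T'$ and $T_0$ is closed, so (2) holds. Step 4 gives $T=T_0$. This proves (i).

**Step 6: no other constraints.** A one-sided constraint would give an independent pair in which one support is a single variable. This contradicts (i).

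Suppose a $j\times j$ covariance submatrix is singular, and take $\Omega_1,\Omega_2$ from Lemma 3. Any two non-zero vectors, one from each space, form an independent pair. After exchanging the spaces if necessary, every non-zero vector of $\Omega_1$ is non-zero on all of $\mathbf Y_0$, and every non-zero vector of $\Omega_2$ is non-zero on all of $\mathbf Z_0$.

A space of dimension at least two contains a non-zero vector vanishing at any prescribed coordinate. So both spaces are lines, and $j=1$. This is impossible because the supports have at least three elements. □

#### A.2.5 Proof of Theorem 2

**Membership.** Two graphs are inequivalent if and only if there exist $\mathbf Y,\mathbf Z$ and a certificate $\mathbf S$ in one graph such that every set $\mathbf S'$ fails to be a certificate in the other. Certificates can be checked in polynomial time. So inequivalence lies in $\Sigma_2^p$.

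**Hardness.** Take a sentence $\forall u\in\{0,1\}^d\ \exists v\ \psi(u,v)$. Introduce variables $u'\in\{0,1\}^d$ and a switch variable $z$. With $x=(u,u')$ and $w=(v,z)$, let
$$\varphi=\bigwedge_{i=1}^d\big[(u_i\vee u_i')\wedge(\neg u_i\vee\neg u_i')\big]\ \wedge\bigwedge_{C\text{ a clause of }\psi}(C\vee z).$$
Let $I_u$ be the support of $(u,\neg u)$. These sets are distinct and all have size $d$. Setting $z=1$ shows that $\mathcal F_\varphi$ consists of all the $I_u$.

Let $G=G_\varphi$. Choose a token $t^*$ in the bundle of the vertex "$z=1$" of the group of $z$. This token is unmarked. Choose $Z^*\in\mathbf Z_0$, and let $G'$ be $G$ with the additional edge $P_{t^*}\to Z^*$. Give the shared edges the same generic weights.

Lemma 2 applies to both graphs, so it suffices to consider $\omega_1$ supported on the left side and $\omega_2$ on the right side. The new edge changes only the coefficients of $P_{t^*}$ and its parents in $\omega_2^\top\mathbf X$, and it changes them by multiples of $\omega_2(Z^*)$. The coefficients of these same variables in $\omega_1^\top\mathbf X$ are multiples of $\alpha_{t^*}$.

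Each product in Fact 1 therefore changes by a multiple of $\alpha_{t^*}\omega_2(Z^*)$. The product for $P_{t^*}$ itself changes from zero to a non-zero multiple of this quantity. So a pair is independent in $G'$ if and only if it is independent in $G$ and $\alpha_{t^*}\omega_2(Z^*)=0$.

Every independent pair of $G$ has $\omega_2(Z^*)\ne0$. The extra condition thus says $t^*\notin T$, which means $z=0$. By Steps 4 and 5 above, the supports in $G'$ are exactly
$$(\mathbf Y_0\cup\mathbf X_{I_u},\ \mathbf Z_0)\quad\text{for those }u\text{ with }\exists v\ \psi(u,v).$$

If the sentence is true, $G$ and $G'$ have the same supports and are equivalent. If it fails at $u$, then $(\mathbf Y_0\cup\mathbf X_{I_u},\mathbf Z_0)$ satisfies a two-sided constraint in $G$. It does not satisfy one in $G'$, because $I_u$ contains no other set of the family.

Finally, Step 6 applies to $G'$ as well, since its independent pairs are among those of $G$. □

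#### A.2.6 Proof of Theorem 3

**Construction.** Let $H$ be a bipartite graph with both sides indexed by $[n]$. Let $1\le h\le n$ and $b\ge\max(n,10)$ be integers, and put
$$k=(2(n-h)+1)\,b,\qquad\text{so that}\qquad b\le k\le2nb .$$
Besides $\mathbf Y$ and $\mathbf Z$, introduce the following observed variables:

- blocks $\mathbf U_1,\dots,\mathbf U_n$ of size $2b$, whose members are parents of all of $\mathbf Y$;
- blocks $\mathbf U'_1,\dots,\mathbf U'_n$ of size $2b$, whose members are parents of all of $\mathbf Z$;
- for each non-edge $ij$ of $H$ and each $(u,v)\in\mathbf U_i\times\mathbf U'_j$, a variable $R_{uv}$ with children $u$ and $v$.

Add one latent parent $L$ of all observed variables. The common ancestors of $\mathbf Y$ and $\mathbf Z$ are $L$ and the $R_{uv}$.

**A biclique gives large projections.** Suppose $H$ is complete on $I\times J$, where $|I|=|J|=h'\ge h$. Let $\Omega_1\subseteq\mathbb R^{\mathbf Y}$ annihilate the columns of $L$ and of all blocks $\mathbf U_i$ with $i\notin I$. Let $\Omega_2\subseteq\mathbb R^{\mathbf Z}$ annihilate the columns of all blocks $\mathbf U'_j$ with $j\notin J$.

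Every non-edge $ij$ has $i\notin I$ or $j\notin J$. So the column of every $R_{uv}$ is annihilated by one of the two spaces. For all weights, Fact 1 gives
$$\delta\ \ge\ k-2b(n-h')-1\ =\ (2(h'-h)+1)\,b-1.\tag{3}$$

**Random weights are well conditioned.** The weights from any $n-h+1$ blocks $\mathbf U_i$ into $\mathbf Y$ form a $(k+b)\times k$ matrix $M$, where $k+b\le N$. Under the distribution in (iii), its entries are independent with density at most $1/3$. We bound its least singular value through column distances, as in Rudelson & Vershynin (2008).

Fix a column $x$ and condition on the others. Take $b$ linearly independent vectors orthogonal to the other columns, and arrange them as the rows of a matrix. Multiply on the left by the inverse of a $b\times b$ submatrix of largest absolute determinant. The resulting rows $q_1,\dots,q_b$ form the identity on some $b$ coordinates. By Cramer's rule, all their entries have absolute value at most $1$.

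If $x$ is within distance $1/(8\sqrt N)$ of the span of the other columns, then $|q_i^\top x|\le1/8$ for every $i$. Condition also on the entries of $x$ outside those $b$ coordinates. The inequalities then confine $b$ independent entries to intervals of length $1/4$. This has probability at most $12^{-b}$.

Take a union bound over all columns, all choices of blocks, and both sides. The failure probability is at most
$$2\cdot2^n\cdot k\cdot12^{-b}\le4b^26^{-b}<0.01 .$$
A unit vector $\omega$ has an entry of size at least $1/\sqrt k$. Outside the failure event, every such $M$ therefore satisfies $\|M\omega\|\ge1/(8N)$.

Rounding to a dyadic grid of mesh at most $1/(16N^2)$ changes $M$ by at most $1/(16N)$ in operator norm, and keeps the weights in their range. So, with or without rounding,
$$\|M\omega\|\ge\frac1{16N}\quad\text{for all such }M\text{ and all unit }\omega.\tag{4}$$

**No biclique gives uniform dependence.** Suppose $H$ contains no $K_{h,h}$ and (4) holds. Let $\omega_1\in\mathbb R^{\mathbf Y}$ and $\omega_2\in\mathbb R^{\mathbf Z}$ be unit vectors.

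Call $\mathbf U_i$ *heavy* if one of its members has a coefficient of size at least $N^{-3/2}/16$ in $\omega_1^\top\mathbf Y$. By (4), any $n-h+1$ blocks include a heavy one, so at least $h$ blocks are heavy. The same holds for the blocks $\mathbf U'_j$ and $\omega_2$. Some pair of heavy blocks is therefore a non-edge of $H$. Consequently, some $R_{uv}$ has both coefficients of size at least $N^{-3/2}/32$.

Thus $\delta=0$ on a set of weights of positive measure, and hence generically.

For (iii), additivity of cumulants gives
$$\operatorname{cum}(\omega_1^\top\mathbf Y,\omega_1^\top\mathbf Y,\omega_2^\top\mathbf Z,\omega_2^\top\mathbf Z)=\lambda\sum_s(\omega_1^\top a_s)^2(\omega_2^\top a_s)^2,$$
and the sum is at least $32^{-4}N^{-6}$. Directed paths have at most three edges and $\|\mathbf B\|\le2N$, so $\|\mathbf A\|\le15N^3$. The product of the two variances is thus at most $15^4N^{12}$. This proves (iii) with $c=480^{-4}$.

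**Choice of parameters.** For (i), reduce from balanced biclique with $h'=h$ and $b=\lceil(4n)^{1/\varepsilon}\rceil$. Then
$$k^{1-\varepsilon}\le2nb\cdot b^{-\varepsilon}\le b/2\le b-1,$$
so (3) gives the required bound.

For (ii), reduce from gap biclique with $\eta=\varepsilon/3$, $h=\lceil\eta n\rceil$ and $b=\max(n,10)$. We may assume $n\ge6/\varepsilon$, since smaller instances can be solved directly. In a positive instance, take $h'=\lfloor(1/2-\eta)n\rfloor$. Then
$$\frac{h'-h}n\ \ge\ \frac12-2\eta-\frac2n\ \ge\ \frac12-\varepsilon\ >\ 0,$$
and (3) gives $\delta/k\ge(h'-h)/n$. For fixed $\varepsilon$, both constructions take polynomial time. □

#### A.2.7 Proof of Theorem 4

**Lemma 4.** *Suppose the columns $a_s$ are non-zero and pairwise non-parallel. For any solution in Definition 4, let $U$ be the column space of $\mathbf W^{-1}\mathbf M$. Then every $a_s\notin U$ is parallel to a column of $\mathbf W^{-1}$. Moreover,*
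$$p_{\min}=\min\{\operatorname{rank}\mathbf A_{\mathbf X,\mathbf F}:\ \mathbf F\subseteq\mathbf V,\ (a_s)_{s\notin\mathbf F}\text{ is linearly independent}\}.\tag{5}$$

*Proof.* We use the classical finite-difference argument (Kagan et al., 1973). Let $c_j$ be the columns of $\mathbf W^{-1}$. Near the origin, the logarithms of the characteristic functions satisfy
$$\sum_sf_s(a_s^\top t)=\sum_j\tilde f_j(c_j^\top t)+\rho(t),$$
where $\rho$ is invariant under shifts orthogonal to $U$.

Suppose $a_s\notin U$ is parallel to no $c_j$. For every term other than $f_s$, choose a direction $v$ with $a_s^\top v=1$ along which that term is constant. Take successive differences along these directions, with arbitrary small steps. This removes all the other terms, so all small-step differences of $f_s$ of some fixed order vanish near zero. By continuity, $f_s$ is a polynomial near zero. Marcinkiewicz's theorem then makes $E_s$ Gaussian, a contradiction.

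The columns outside $U$ are therefore parallel to distinct $c_j$, and so they are linearly independent. Taking $\mathbf F=\{s:a_s\in U\}$ proves "$\ge$" in (5).

For "$\le$", extend the columns outside $\mathbf F$ to a basis using further mixing columns. This is possible because $\mathbf A_{\mathbf X,\mathbf X}$ is invertible. Let $\mathbf W$ be the inverse of this basis matrix, and let $\tilde{\mathbf E}$ consist of the corresponding noises. The remaining noises are independent of $\tilde{\mathbf E}$. Their contribution lies in a space of dimension at most $\operatorname{rank}\mathbf A_{\mathbf X,\mathbf F}$. □

**Part (i).** The choice $\mathbf F=\mathbf L$ gives $p_{\min}\le r$.

Let $\mathbf F$ be optimal and contain $j$ observed variables. Their columns are linearly independent, so $j\le p_{\min}$. The complement of $\mathbf F$ has at most $m$ elements, of which $m-j$ are observed. So it contains at most $j$ latent variables. Hence $r\le p_{\min}+j\le2p_{\min}$.

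**Part (ii).** Take observed variables $X_i,X_i',X_i''$ and latent roots $K_i,L_i$ for $i\in[p]$. Let $K_i$ have children $X_1,\dots,X_p$, and let $L_i$ have children $X_i,X_i',X_i''$. There are no other edges. Generically $r=2p$.

The columns of $\mathbf F=\{X_i,K_i:i\in[p]\}$ have rank $p$. The remaining columns, those of the $L_i$, $X_i'$ and $X_i''$, are linearly independent. By (5) and part (i), $p_{\min}=p$.

Here $\mathbf I-\mathbf B_{\mathbf X,\mathbf X}=\mathbf I$, and no latent column is parallel to a coordinate vector. By Lemma 4, the space $U$ for $\mathbf W=\mathbf I$ contains all latent columns. So this solution needs $2p$ factors.

**Part (iii).** Membership in NP follows from (5) and Fact 2.

For hardness, take a Clique instance with $e$ edges, no isolated vertices, and target size $\kappa\ge2$. Put $K=\binom\kappa2$ and $\mu=\kappa+1$. We may assume $e>K$, since otherwise the instance is easy.

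The observed variables are the vertices of the instance and a further set $\mathbf D$ of size $\mu(e-K)$. For each edge, add $\mu$ latent roots whose children are its two endpoints and all of $\mathbf D$. Generically the columns are non-zero and pairwise non-parallel. Set $p=|\mathbf D|+\kappa$.

Suppose there is a $\kappa$-clique. Let $\mathbf F$ consist of $\mathbf D$, the clique vertices, and the latent roots of the clique edges. Its columns have rank $p$. The columns outside $\mathbf F$ are distinct coordinate vectors vanishing on $\mathbf D$, together with $|\mathbf D|$ latent columns whose rows in $\mathbf D$ form a generic square matrix. They are linearly independent, so $p_{\min}\le p$.

Conversely, let $\mathbf F=\mathbf J\cup\Lambda$ be feasible in (5) with rank at most $p$, where $\mathbf J\subseteq\mathbf X$ and $\Lambda\subseteq\mathbf L$. Its complement has at most $m$ elements, so $|\mathbf F|\ge\mu e$.

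The non-zero entries of $\mathbf A_{\mathbf X\setminus\mathbf J,\Lambda}$ are distinct free weights. By König's theorem, they can be covered by rows $\mathbf J'$ and columns $\Lambda'$ such that
$$|\mathbf J|+|\mathbf J'|+|\Lambda'|=\operatorname{rank}\mathbf A_{\mathbf X,\mathbf F}\le p .$$
Every latent variable in $\Lambda\setminus\Lambda'$ has all its children in $\mathbf C=\mathbf J\cup\mathbf J'$. The number of these variables is
$$|\mathbf F|-|\mathbf J|-|\Lambda'|\ \ge\ \mu e-p\ =\ \mu K-\kappa\ >\ \mu(K-1).$$
So they come from at least $K$ edges. The set $\mathbf C$ contains $\mathbf D$ and the endpoints of these edges, and $|\mathbf C|\le|\mathbf D|+\kappa$. Hence at most $\kappa$ vertices span at least $\binom\kappa2$ edges, and they form a $\kappa$-clique. □

## B Related Work

The closest earlier work falls into three groups.

- **(i) Independence-based constraints.** Dai et al. (2022) characterize one-sided constraints by minimum vertex cuts. Xia et al. (2026) introduce two-sided projections and CICA. They describe, through bottlenecks, which noises a linear combination can contain, and enumerate these sets for their three-variable examples. They observe that a complete search is difficult but prove no lower bound.

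- **(ii) Identification from the whole distribution.** Tramontano et al. (2024) give a polynomial-time criterion for parameter identification under general confounding. Dai et al. (2026) characterize distributional equivalence of linear non-Gaussian models with latent variables. Theorem 2 concerns a different relation, which retains only the two-sided constraints. It makes no claim about the complexity of distributional equivalence.

- **(iii) Combinatorial hardness.** Bernáth & Király (2015, Theorem 10) show that deciding whether a linear matroid has two disjoint circuits is NP-complete. By duality and Fact 1, this is the problem of finding an independent pair for a given numerical mixing matrix. Their instances depend on the exact vanishing of a determinant. Bipartite vertex cover with a separate budget on each side is also NP-complete (Chen & Kanj, 2003), and the same two-budget difficulty underlies our reductions. The encoding of cliques as closed sets of prescribed size is familiar from precedence-constrained knapsack (Johnson & Niemi, 1983). The biclique gap in Theorem 3(ii) is due to Manurangsi (2017), and Lemma 1 applies the standard maximum-rank argument for matrix spaces (Lovász, 1989). The main new step is the construction in Theorem 1, which controls every independent pair of the graph at once. That control is what allows the passage from one hard constraint to $\Pi_2^p$-completeness.
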